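# Undecidable Schedules and the Optimal Number of Participating Workers in Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— In semi-asynchronous federated learning, the server aggregates the first $M$ of $N$ local models to arrive. The FedSA mechanism chooses $M$ and its learning rates by predicting the resulting schedule. We prove that such prediction is impossible in general. For every $M\ge2$, a fixed number of workers with constant preparation times and staggered starts can simulate a universal computer. A simple formula gives the mean round time within a factor $M$, and this factor is optimal: improving it is undecidable for times in $\mathbb Q(\sqrt2)$ and PSPACE-hard for integer times. It is also undecidable whether FedSA ever reaches its accuracy target, even for one-dimensional quadratic losses, and the participation frequencies behind its learning rates need not exist. We then show how to choose $M$ without prediction. When gradients are weighted by elapsed time, we determine the worst-case training time for every $M$, up to logarithmic factors, at sufficiently fine accuracy. The resulting choice of $M$ is explicit and grows with the degree of Non-IID. Its largest gain over both $M=1$ and $M=N$ is of order $N^{1/4}$.**

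***Index Terms*— Federated learning, semi-asynchronous mechanism, heterogeneity, undecidability, training time.**

## I. Introduction

In federated learning (FL), a server trains a model with workers that differ in speed and in data. The server may wait for all $N$ workers in each round [2], or for only one [3]. The FedSA mechanism of Ma et al. [1] waits for the first $M$ arrivals and lets the other workers continue. The same rule is known as the partial barrier [4] and as $K$-async SGD [5].

The central question of [1] is how to choose $M$. Three factors enter this choice.

- **Round Time:** Early arrivals wait for later ones. This changes their next arrival times, and so the length of all later rounds.
- **Participation Frequency:** Fast workers contribute more often. FedSA compensates with learning rates inversely proportional to the long-run frequencies.
- **Non-IID Data:** Missing workers pull the model away from the optimum. In the experiments of [1], the best $M$ grows with the degree of Non-IID.

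Finding no formula for the first two quantities, Ma et al. estimate them by a short simulation. We ask whether any formula or simulation can do this in general, and whether $M$ can be chosen without it.

There are three types of related work, and Table I compares the closest results. The first type computes round times. If workers never wait, as in buffered aggregation [6], the arrival times are explicit. Exponential times lead to tractable queueing networks [7]. For the first-$M$ rule with identically distributed times, Dutta et al. [5] solve the exponential case and give upper bounds for some other distributions. These results do not cover waiting workers with unequal constant times.

The second type analyzes convergence. Islamov et al. [9] give upper bounds for asynchronous SGD with waiting. Begunov and Tyurin [8] optimize the number of awaited workers when the data are homogeneous and late gradients are discarded. Mahran et al. [10] remove the bias of fully asynchronous SGD by making step sizes proportional to computation times, and Wang and Ji [11] estimate weights from participation intervals. We borrow this weighting idea in Section V. These works do not give matching bounds as a function of $M$ on Non-IID data.

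The third type proves undecidability for queues. Gamarnik [12] treats generalized priority policies. Gamarnik and Katz [13] treat deterministic multiclass networks with prescribed routes, priorities, buffer sizes and initial delays. Like them, we simulate counter machines. Our difficulty is that the first-$M$ rule has no network or policy in which to store a program. There is one first-come-first-served queue, so both the program and its wiring must be encoded in timing.

**TABLE I: Results on the First-$M$ Rule**

| Work | Worker times | Mean round time | Choice of $M$ |
|---|---|---|---|
| [5] | Identically distributed | Exact if exponential | From an upper bound |
| [1] | Constant, unequal | Simulated | From an upper bound |
| Section IV | Constant, unequal | Factor $M$ is optimal | — |
| Section V | Bounded, unequal | Not needed | From matching bounds |

Our contributions are as follows.

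- We show that arrival-order aggregation simulates counter machines for every $M\ge2$. We deduce that $M$ is the exact threshold for approximating the mean round time (Theorem 1).
- We prove that termination of FedSA is undecidable (Theorem 2), and that its participation frequencies need not exist (Theorem 3).
- For a variant that needs no prediction, we give matching bounds on the training time and an explicit choice of $M$ (Theorem 4).

## II. Arrival-Order Mechanism and Problem Formulation

### A. Arrival-Order Mechanism

Worker $i$ has a preparation time $p_i>0$ and first arrives at time $r_i\in(0,p_i]$. We write $\mathcal P=(p_i)$ and $\mathcal R=(r_i)$, and denote the sorted times by $p_{(1)}\le\dots\le p_{(N)}$.

Arriving workers join a queue, and simultaneous arrivals join in order of index. Whenever the queue holds at least $M$ workers, the first $M$ form a *round* and are *released*. A released worker arrives again $p_i$ later. Thus each round has exactly $M$ workers, as in [1, Alg. 1], and several rounds may occur at one instant. Let $T_k$ be the time of round $k$ and $\mathcal V_k$ its set of workers.

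We take equal data sizes, so the global loss is $F=\frac1N\sum_iF_i$, with minimizer $\mathbf w^*$. If worker $i$ holds the model $\mathbf u_i$, FedSA sets
$$\mathbf w_k=\Big(1-\frac MN\Big)\mathbf w_{k-1}+\frac1N\sum_{i\in\mathcal V_k}\big(\mathbf u_i-\eta_i\nabla F_i(\mathbf u_i)\big).\tag{1}$$
It stops when $F(\mathbf w_k)-F(\mathbf w^*)\le\varepsilon$. With a staleness threshold $\tau^0$, a worker that misses more than $\tau^0$ consecutive rounds is restarted from the current model. We take $\tau^0=\infty$ except in Theorem 2.

### B. Problem Formulation

The mean round time and the participation frequencies are
$$\bar t=\lim_{K\to\infty}\frac{T_K}K,\qquad f_i=\lim_{K\to\infty}\frac{|\{k\le K:i\in\mathcal V_k\}|}{KM}.$$
The prediction problem is to compute them from $(\mathcal P,\mathcal R)$. A first estimate uses
$$\Lambda=\sum_{i=M}^N\frac1{p_{(i)}}.$$

*Lemma 1:* For every $(\mathcal P,\mathcal R)$,
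$$\frac1\Lambda\le\liminf_K\frac{T_K}K\le\limsup_K\frac{T_K}K\le\frac M\Lambda.$$

*Proof:* Every round contains one of the $N-M+1$ slowest workers, so $K\le\Lambda T_K+N$. At almost every time, at least $N-M+1$ workers are busy, and together they perform at least $\Lambda$ jobs per unit time. Hence $\Lambda T_K\le KM+N$. ∎

For $M=1$ and $M=N$ we have $\bar t=1/\Lambda$. We will show that Lemma 1 cannot be improved in between.

## III. Computing With the Arrival Order

Fix $M\ge2$. We first turn the queue into a device for comparing times. We then express counter machines as circuits and realize these circuits by workers.

### A. Pacers

Let $M-1$ workers, the *pacers*, have $p_i=r_i=1$ and the smallest indices. We call all other workers *slow*.

*Lemma 2:* Suppose that all pacers and no slow workers are waiting, and that slow workers then join the queue at times $\alpha_1\le\alpha_2\le\cdots$. Put
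$$\beta_1=\alpha_1,\qquad\beta_j=\max\{\alpha_j,\beta_{j-1}+1\}.$$
If $\alpha_{j+1}\ge\beta_j$ for all $j$, then the $j$th slow worker is released at time $\beta_j$, in a round with all the pacers.

*Proof:* The case $j=1$ is immediate. The pacers released at $\beta_{j-1}$ return at $\beta_{j-1}+1$. Until $\beta_j$, the queue contains at most the pacers alone or the $j$th slow worker alone. At $\beta_j$ these $M$ workers occupy the first $M$ places, because pacers win ties. ∎

### B. Circuits

A *circuit* is a finite directed graph with layers $1,\dots,J$, where $J\ge2$. Each edge leads to the next layer, or is a *feedback edge* from layer $J$ to layer 1. Edge $e$ adds a constant $c_e$ to the value it carries. All values, before and after this addition, must lie in $[-1/4,1/4]$.

The node types are given in the first two columns of Table II. A cut node uses one of the two tests $x\le0$ and $x<0$.

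**TABLE II: Node Types and Their Realization**

| Node | Output value | Inputs arrive at | Senders arrive at | Senders leave at |
|---|---|---|---|---|
| zero | $0$ | no input | $1$ | $1$ |
| copy | $x$, on one or two edges | $x$ | $3/4$ (and $7/4$) | $x+1$ (and $x+2$) |
| max | $\max\{x,y\}$ | $x-1,\ y$ | $3/4$ | $\max\{x,y\}+1$ |
| min | $\min\{x,y\}$ | $x-1,\ y-1$ | $3/4$ | $\min\{x,y\}+1$ |
| cut | $x$ if the test holds, else $-1/4$ | $x$ | $0$ | $x+1$ if the test holds, else $0$ |

One *step* evaluates all layers, and the feedback edges supply the inputs of the next step. Layer $J$ contains a distinguished cut node with test $x\le0$, whose *output edge* has no head. Its input is always nonnegative. The step is *on* if this input is zero and *off* otherwise.

A counter machine has finitely many states and finitely many nonnegative integer counters, which it can increment, decrement and test for zero [14]. Mark each state as on or off. We store counters as multiples of a number $\theta$ modulo one. Irrational constants are used in a similar way for timed automata in [15].

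*Lemma 3:* For every marked counter machine and $\theta\in(0,1)$, there is a circuit whose steps have the marks of the machine's successive states, provided no counter takes a value $n\ge1$ with $n\theta\in\mathbb Z$. Its graph does not depend on $\theta$ or on the initial counters. Its constants and initial values lie in $\mathbb Q+\mathbb Q\theta$.

*Proof:* Let $b=1/20$. For $x\in[-b,b]$, define
$$S(x)=\max\{\min\{\operatorname{cut}(x),-b\},-3b\}+2b.$$
This equals $b$ if $x$ passes the test and $-b$ otherwise. Hence $S(S(x))=-S(x)$. For $y,z\in[-b,b]$, the expression
$$\max\big\{\min\{y,S(x)\},\ \min\{z,S(S(x))\}\big\}\tag{2}$$
therefore equals $y$ if $x$ passes the test and $z$ otherwise.

Let $a=1/50$. Store state $j\in\{1,\dots,s\}$ as $aj/s$. Store a counter $n$ as $u=a\{n\theta\}$, where the braces denote the fractional part. Then:

- The counter is zero exactly when $u\le0$.
- An increment gives $u+a\theta$ if $u+a\theta-a<0$, and $u+a\theta-a$ otherwise.
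- A decrement gives $u-a\theta+a$ if $u-a\theta<0$, and $u-a\theta$ otherwise.

The state is identified by comparisons with constants. All these quantities lie in $[-b,b]$, so nested uses of (2) compute the next configuration. They also compute the mark, encoded as $0$ or $a$. Zero nodes and edge constants supply the constants, and copy nodes supply fan-out and layering. ∎

By adding copy layers, we assume $J\ge M$.

### C. Realizing a Circuit by Workers

*1) Slots:* Let $P$ be a large integer. Slow workers will arrive only near times $P\sigma$, for $\sigma$ in a discrete 1-periodic set of *slots*. An event at time $P\sigma+x$ has *position* $x$ in slot $\sigma$. The interval $[kP,(k+1)P)$ is *pass* $k$.

Number the nodes $1,\dots,V$ by layer. Choose a prime $q>1000V$ and put $\phi_v=100v/q$. Give each edge $e$ its own prime $\pi_e>1000$, different from $q$, and put $s_e=\lceil2\pi_e/3\rceil/\pi_e$.

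An edge $e$ from $v$ to $v'$ is realized by three workers, called *carriers*. Each picks up a value in its *write slot* and delivers it in its *read slot*, both given modulo one.

| Carrier | Slots visited | Write slot | Read slot |
|---|---|---|---|
| Sender | $\phi_v+\pi_e^{-1}\mathbb Z$ | $\phi_v$ | $\phi_v+s_e$ |
| Shuttle | $s_e+q^{-1}\mathbb Z$ | $\phi_v+s_e$ | $\phi_{v'}+s_e$ |
| Receiver | $\phi_{v'}+\pi_e^{-1}\mathbb Z$ | $\phi_{v'}+s_e$ | $\phi_{v'}$ |

The output edge has only a sender. We call its read slot the *output slot* $\sigma^*$.

Carriers meet only in their write and read slots. To see this, decompose each slot uniquely in $\mathbb Q/\mathbb Z$ into components with denominators $q$ and $\pi_e$. A shuttle has the nonzero $\pi_e$-component $s_e$, so it meets only the sender and receiver of its own edge, once each per pass. A sender or receiver at node $v$ has $q$-component $\phi_v$. Two such workers can therefore meet only if they belong to the same node. Their primes then differ, so they meet only at $\phi_v$. The same decomposition shows that no integer is a slot.

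*2) Preparation times:* Let a carrier perform $n$ jobs from its write slot to its read slot, and $n'$ jobs from there to its next write slot. Both numbers are at least 100. For a receiver, $n'\ge2n$. We assign each carrier a *shift*:

- $-1$ for a shuttle or sender, except $-2$ for the second sender of a copy node;
- $c_e-1$ for a receiver, except $c_e-2$ when Table II requires that input to arrive at its value minus one.

The carrier's preparation time is $P/(n+n')+d$, where $d=\text{shift}/n$. Each job thus changes its position by $d$. Since $|c_e|\le1/2$, all shifts lie in $[-5/2,-1/2]$, and $-1/40\le d<0$.

Each carrier must reach its write slot at a fixed *preset* position $h$. The presets of senders are in the fourth column of Table II. Shuttles and receivers have preset $3/4$. At a cut node, the receiver has a smaller index than the sender for the test $x\le0$, and a larger one for $x<0$.

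*3) Guards:* To restore the presets, consider a carrier and put
$$g_j=h-d-\frac{j-1}2,\qquad1\le j<n'.$$
In the $j$th slot that it visits before its write slot, place a worker with preparation time $P$ at position $g_j-1$. We call this worker a *guard*.

*Lemma 4:* If a carrier leaves its read slot at a position $x\ge-5/4$ with $x+n'd\le h$, then none of its guards is delayed, and it reaches its write slot at position exactly $h$.

*Proof:* The first guard it meets has $j\ge99$ and position below $-2$, so that guard arrives first. By Lemma 2, a guard $j$ that arrives first leaves at once, and the carrier leaves at the maximum of its arrival position and $g_j$. The carrier then reaches the next guard at a position at least $g_j+d>g_{j-1}-1$. So every guard arrives first. The position at the write slot is
$$\max\Big\{x+n'd,\ \max_j\,(g_j+jd)\Big\}.$$
This equals $h$, since $g_j+jd=h-(j-1)(1/2-d)$. ∎

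*4) Initial state:* Guards first arrive in pass 0 at their stated positions. A carrier on its way to a write slot first arrives at position $g_j$ if its next slot contains guard $j$, and at $h$ if its next slot is the write slot.

The remaining carriers are the receivers and the feedback shuttles. Each is positioned as if it had left its last write slot at $y+1$. Here $y$ is the value at the tail of its edge in step 0, except that on feedback edges $y+c_e$ is the initial value. For large $P$, these choices satisfy $r_i\in(0,p_i]$.

*Lemma 5:* For all sufficiently large $P$, independently of $\theta$ and the initial counters, each arrival of a carrier or guard forms its own round with the pacers. In pass $k$, the output sender reaches $\sigma^*$ at position $0$ if step $\lfloor k/(J+1)\rfloor$ is on, and at position $-1$ if it is off.

*Proof:* We use induction over the slots. All positions below are bounded in terms of the graph alone. For large $P$, only the pacers are therefore waiting when a new slot begins.

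At a node slot, Lemma 2 gives the last column of Table II:

- *Zero:* The sender leaves on arrival.
- *Copy:* The receiver leaves at $x$. Since $3/4\le x+1\le7/4\le x+2$, the senders leave at $x+1$ and $x+2$.
- *Max:* The receivers leave at $x-1$ and $\max\{x,y\}$. The sender leaves one unit later.
- *Min:* The receivers leave at $\min\{x,y\}-1$ and $\min\{x,y\}$. The sender leaves one unit later.
- *Cut:* If the test holds, the receiver is first and the sender leaves at $x+1$. Otherwise the sender leaves at $0$ and the receiver at $1$.

In each case the condition $\alpha_{j+1}\ge\beta_j$ holds because the values lie in $[-1/4,1/4]$.

Let $y$ be an output value. Its sender reaches its read slot at position $y$, or at $-1$ after a failed cut test. In both cases the shuttle, with preset $3/4$, leaves at $y+1$. The shuttle reaches its read slot at $y$, so the receiver leaves at $y+1$. The receiver then delivers $y+c_e$ at the position required by Table II.

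Every carrier leaves its read slot at a position in $[-5/4,h]$, except the receiver at a failed cut test, which leaves at $1$. For that receiver, $n'd\le2nd\le-1$. So Lemma 4 restores every preset.

Finally, an ordinary edge delivers its value one pass later. A feedback edge takes two passes, because its shuttle wraps around. With our initial state, layer $J$ therefore evaluates step $\lfloor k/(J+1)\rfloor$ in pass $k$. ∎

We call a pass on or off accordingly. The proof is unaffected by extra workers in the output slot, as long as they leave at bounded positions and never delay the output sender.

## IV. Hardness Analysis

We use two standard facts. There is a counter machine whose halting, given the initial counters, is undecidable [14]. Also, a Turing machine using space $S$ can be simulated by a counter machine with counters at most $2^{O(S)}$, by storing the two halves of the tape as integers [14], [16].

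### A. Mean Round Time

*Theorem 1:* For every $M\ge2$ and $\delta\in(0,1/2)$ there is an $N$ with the following property. Given $(\mathcal P,\mathcal R)$ for $N$ workers, with the promise that $\bar t$ exists and satisfies
$$\bar t\le\frac{1+\delta}\Lambda\qquad\text{or}\qquad\bar t\ge\frac{M-\delta}\Lambda,$$
it is undecidable which case holds when the entries lie in $\mathbb Q(\sqrt2)$. This remains true for one fixed $\mathcal P$. For integer entries written in binary, the problem is PSPACE-complete.

*Proof:* Take a counter machine and mark all its states off. Replace halting by an endless alternation between a new on state and a new off state. Apply Lemmas 3 and 5, and let $A$ be the number of carrier and guard arrivals per pass.

Add a *pile* of $GM+1$ workers with preparation time $P$ and the largest indices, all at position $0$ of the output slot. In an off pass, the sender leaves with the pacers at $-1$. They return at $0$ and form $G+1$ rounds with the pile, delaying nobody. If the machine never halts, then
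$$\bar t=\frac P{A+G+1}.\tag{3}$$

We show that halting spreads the pile out. The following observation describes each move.

**Push rule.** Suppose that all pacers leave at an integer position $j$, leaving $c$ pile workers waiting, where $1\le c\le M-1$. Suppose that the later pile workers arrive singly at consecutive positions $j+1,j+2,\dots$. Then the $c$ workers leave at $j+1$, and each later worker is delayed by exactly one.

Indeed, at $j+1$ the $c$ workers leave with $M-c$ pacers. The other $c-1$ pacers and the single arrival, if there is one, remain. They leave at $j+2$ with the returning pacers. Any worker arriving at $j+2$ is then left waiting, which is the same situation with $c=1$.

Now suppose that $mM+1$ pile workers are at position $0$, with $m\ge1$, and the others are singly at $1,2,\dots$. Consider a block of on passes followed by a block of off passes. Each block has $J+1\ge M$ passes.

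1. In the first on pass, the sender takes the pacers at $0$, and one pile worker is left waiting. After the push, $mM$ workers are at $0$ and the others are singly at $1,2,\dots$. Further on passes delay nobody.
2. In the first off pass, one pile worker leaves with the pacers at $0$, and $M-1$ are left waiting. After the push, $(m-1)M+1$ workers are at $0$, a group of $M-1$ is at $1$, and single workers follow.
3. In each further off pass, a group of size $c\ge2$ releases one worker on arrival, and the other $c-1$ are pushed. After $M-2$ such passes, all positive positions hold single workers.

Thus the two blocks reduce $m$ by one. When $m=0$, the next on pass pushes the pile to positions $1,\dots,GM+1$, and it is never delayed again. Every pile worker then has its own round. So if the machine halts,
$$\bar t=\frac P{A+GM+1}.\tag{4}$$

The sum $\Lambda$ runs over the slow workers, so $P\Lambda\to A+GM+1$ as $P\to\infty$, uniformly in $\theta$. Choose $G$ large and then $P$ large. Then (3) gives $\Lambda\bar t\ge M-\delta$, and (4) gives $\Lambda\bar t\le1+\delta$.

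For undecidability, use a machine with an undecidable halting problem and $\theta=\sqrt2-1$. Its input affects only $\mathcal R$.

For PSPACE-hardness, use a fixed counter machine that simulates a decider for a PSPACE-complete language. Let it halt on acceptance and loop without changing its counters on rejection. Its counters stay below an integer $Q$ with polynomially many bits. Take $\theta=1/Q$ and rescale time to clear denominators. This is a polynomial reduction. One machine, with a counter selecting the mode, serves both reductions, so they can share $N$.

For membership in PSPACE, note that the residual times and queue order at integer times form a deterministic state with polynomially many bits. Cycle detection finds the eventual cycle in polynomial space. Its duration divided by its number of rounds is $\bar t$. ∎

### B. Termination and Participation Frequencies

For the next two results, we replace the pile by two *probes*. They visit $\sigma^*+\pi^{-1}\mathbb Z$ for two new primes $\pi>1000$, so they meet other carriers only at $\sigma^*$. This slot is both their read slot and their write slot. Their preparation times are $P/\pi+d$ with $d=-2/\pi$. Give them presets $1/4$ and $1/2$, and guards as before, with $n'=\pi$.

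In an off pass, the sender and the probes leave at $-1$, $1/4$ and $5/4$, in three rounds. In an on pass, both probes arrive while the pacers are away. They leave together, at $1/2$ if $M=2$ and at $1$ otherwise. Lemma 4 restores their presets in every case. Hence, for some constant $A\ge3$,
$$\text{an off pass has }A\text{ rounds, and an on pass has }A-1.\tag{5}$$

*Theorem 2:* For every $M\ge2$, it is undecidable whether FedSA with a finite staleness threshold ever meets its stopping criterion, for times in $\mathbb Q(\sqrt2)$. For integer times, the problem is PSPACE-hard. Both statements hold for a fixed number of workers, one-dimensional quadratic losses and learning rates $1/2$.

*Proof:* Use the same machines, now marked off before halting and on forever afterwards. Add a worker $z$ that wins all ties, with $p_z=r_z=nP$ and $n=3A$. Set $\tau^0=(n+1)(A-1)+1$. Every other worker participates in every pass, so the threshold does not affect it. Until $z$ first arrives, (5) holds.

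An interval of length $nP$ contains $n-1$ whole passes and meets at most $n+1$. If all passes are off, it contains at least $(n-1)A=\tau^0+A$ rounds, so $z$ is always restarted before it finishes. Once all passes are on, such an interval contains fewer than $\tau^0$ rounds. Hence $z$ participates if and only if the machine halts.

Let $F_z(w)=(w-1)^2/2$, let every other loss be $w^2/2$, and let $w_0=0$. The optimality gap is $(w-1/N)^2/2$. By (1), the model stays at $0$ until $z$ participates, and then moves to $1/(2N)$. With $\varepsilon=1/(4N^2)$, FedSA stops if and only if the machine halts. ∎

*Theorem 3:* For every $M\ge2$ there is an instance $(\mathcal P,\mathcal R)$ in which neither $\bar t$ nor the frequency $f_i$ of any slow worker exists.

*Proof:* Take $\theta=\sqrt2-1$ and a machine that repeatedly multiplies a counter by ten. Mark these stages alternately on and off. The ratio of consecutive stage lengths tends to ten, so the fraction of on passes has no limit. By (5), the average number of rounds per pass has no limit. Yet each pass has the same duration and the same number of participations by each slow worker. ∎

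### C. Discussions

*Corollary 1:* Fix $M\ge2$ and $c<M$. No algorithm, given times in $\mathbb Q(\sqrt2)$ for which $\bar t$ exists, always returns an interval $[x,cx]$ containing $\bar t$. In particular, no computable simulation length suffices. Lemma 1 attains $c=M$.

*Remark 1:* These are worst-case statements. The instances use exact timing, a fixed order for ties and staggered first arrivals. We do not settle the special case $r_i=p_i$, from which the simulation in [1] starts, or the case of noisy preparation times.

## V. Determining $M$ Without Prediction

### A. Assumptions

We now let each job of worker $i$ take any time in $[0,p_i]$, with finitely many rounds in each bounded interval. After a job of length zero, a worker rejoins the back of the queue. All workers hold $\mathbf w_0$ at time $0$.

Let $e_k^i$ be the time from the previous release of worker $i$, or from time $0$, to $T_k$. We replace (1) by
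$$\mathbf w_k=\mathbf w_{k-1}-\frac\gamma N\sum_{i\in\mathcal V_k}e_k^i\,\nabla F_i(\mathbf u_i).\tag{6}$$
This rule uses no frequencies and stores no old gradients.

*Assumption 1 (Losses):* Each $F_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $\|\mathbf w_0-\mathbf w^*\|\le R$.

*Assumption 2 (Degree of Non-IID):* $\frac1N\sum_i\|\nabla F_i(\mathbf w^*)\|^2\le\zeta^2$.

The *training time* is the time from which the global model always has optimality gap at most $\varepsilon$. Let $\mathcal T(M)$ be its supremum over losses and job lengths, minimized over constant $\gamma>0$. Define $\kappa=L/\mu$, $\ell=\ln(10\kappa)$ and
$$H=\frac\zeta{\sqrt{L\varepsilon}},\qquad\rho_M=\Big(\frac1N\sum_{i>M}p_{(i)}^2\Big)^{1/2},\qquad C(M)=p_{(M)}+H\rho_M.$$
The first term of $C(M)$ is the cost of waiting. The second is the cost of leaving workers out.

### B. Analysis of Training Time

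*Theorem 4:* If $\varepsilon<\mu R^2/2$ and $H\ge\max\{4,\sqrt N/\kappa\}$, then for every $1\le M\le N$,
$$\frac{\kappa\,C(M)}{28}\ln\frac{\mu R^2}{2\varepsilon}\ \le\ \mathcal T(M)\ \le\ 161\sqrt\ell\,\kappa\,C(M)\ln\frac{7LR^2}\varepsilon.$$

*Proof of the upper bound:* Write $C=C(M)$ and $\rho=\rho_M$. Set $\gamma=1/(40\sqrt\ell LC)$ and $\omega=\gamma\mu/2$.

Rounds are at most $p_{(M)}$ apart, so worker $i$ holds each model for at most $h_i=p_i+p_{(M)}$. We have $(\frac1N\sum_ih_i^2)^{1/2}\le2C$. Also $p_{(N)}\le\kappa C$, since $p_{(N)}\le\sqrt N\rho$ when $M<N$. Hence $h_i\le1/\omega$.

Following the virtual-iterate method [17], let $\mathbf u_i(t)$ be the model held at time $t$, and define
$$\mathbf z(t)=\mathbf w_0-\gamma\int_0^t\mathbf G(s)\,ds,\qquad\mathbf G=\frac1N\sum_i\nabla F_i(\mathbf u_i).$$
Put $\Phi=F(\mathbf z)-F(\mathbf w^*)$ and
$$E=\frac1N\sum_i\|\mathbf u_i-\mathbf z\|^2,\qquad D=\frac1N\sum_i\|\nabla F_i(\mathbf u_i)-\nabla F_i(\mathbf w^*)\|^2.$$
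Smoothness and convexity give $\|\mathbf G\|^2\le D$ and
$$D\le2L^2E+4L\Phi.\tag{7}$$
They also give, for all $\mathbf x,\mathbf y$,
$$F(\mathbf x)-F(\mathbf w^*)\le2\big(F(\mathbf y)-F(\mathbf w^*)\big)+L\|\mathbf x-\mathbf y\|^2.\tag{8}$$

Let $a_i$ be the time since worker $i$ was last released. Then
$$\mathbf w_k-\mathbf z(T_k)=\frac\gamma N\sum_{i\notin\mathcal V_k}a_i\nabla F_i(\mathbf u_i).$$
Everyone waiting just before $T_k$ is served in the first round at that instant. So $a_i\le p_i$ for each of the $N-M$ workers in this sum. By Cauchy–Schwarz,
$$\|\mathbf w_k-\mathbf z(T_k)\|\le\gamma\rho\big(\zeta+\sqrt{D(T_k-)}\big)\le\gamma C\big(\sqrt{L\varepsilon}+\sqrt{D(T_k-)}\big).\tag{9}$$
Let $D^*(t)$ be the supremum of $D$ over $[t-2/\omega,t]\cap[0,t]$. Since the last release of worker $i$, the point $\mathbf z$ has moved by at most $\gamma h_i\sqrt{D^*}$. Combining this with (9) gives
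$$E\le\gamma^2C^2\big(\sqrt{L\varepsilon}+3\sqrt{D^*}\big)^2\le\frac{L\varepsilon+9D^*}{800\,\ell L^2}.\tag{10}$$

To bound $\Phi(T)$, we use a continuous version of the moving comparison point of [18]. Define
$$a(T-s)=\frac\omega{\big(1+\frac1{2\kappa}\big)e^{\omega s}-1}.$$
Then $\dot a=a^2+\omega a$, $a(T)=\gamma L$ and $a(0)\le\gamma Le^{-\omega T}$. With $c=\sqrt{1+1/(2\kappa)}$, we also have
$$\int_0^\infty a(T-s)e^{\omega s/2}\,ds=\frac1c\ln\frac{c+1}{c-1}\le\ell.\tag{11}$$
Let $\mathbf y(0)=\mathbf w^*$ and $\dot{\mathbf y}=a(\mathbf z-\mathbf y)$, and put
$$\Psi=F(\mathbf y)-F(\mathbf w^*)+\frac a{2\gamma}\|\mathbf z-\mathbf y\|^2.$$
Convexity gives $\frac d{dt}F(\mathbf y)\le a(F(\mathbf z)-F(\mathbf y))$. Assumption 1, applied at each $\mathbf u_i$, gives
$$\langle\mathbf G,\mathbf y-\mathbf z\rangle\le F(\mathbf y)-F(\mathbf z)-\frac\mu4\|\mathbf y-\mathbf z\|^2+LE.$$
Therefore
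$$\dot\Psi\le aLE+\Big(\frac{\dot a}{2\gamma}-\frac{a^2}\gamma-\frac{a\mu}4\Big)\|\mathbf z-\mathbf y\|^2\le aLE.$$
By (8),
$$\Phi(T)\le2\Psi(T)\le LR^2e^{-\omega T}+2L\int_0^TaE\,dt.\tag{12}$$

Let $B(t)=LR^2e^{-\omega t/2}+\varepsilon/10$, so that $B(t-s)\le e^{\omega s/2}B(t)$. On any bounded interval starting at $0$, let $X=\ell L\sup(E/B)$, which is finite. Eqs. (11) and (12) give $\Phi\le(1+2X)B$. Eq. (7) then gives $D\le(4+10X)LB$, so $D^*\le3(4+10X)LB$. Substituting into (10) yields
$$X\le\frac{118+270X}{800}.$$
Thus $X<1/4$, $\Phi\le1.5B$ and $D\le6.5LB$.

Now (8) and (9) give $F(\mathbf w_k)-F(\mathbf w^*)\le4B(T_k)$. This is at most $\varepsilon$ whenever $T_k\ge(2/\omega)\ln(7LR^2/\varepsilon)$. Since $2/\omega=160\sqrt\ell\kappa C$ and rounds are at most $C$ apart, the bound follows. ∎

*Proof of the lower bound:* Fix $\gamma$ with finite worst-case training time.

For any $0<t\le p_{(M)}$, the job lengths can make (6) perform gradient descent with step $\gamma t$ once every $t$ time units. Give the $N-M+1$ slowest workers jobs of length $t$, and the others jobs of length zero. At time $t$, everyone is in the queue. Use jobs of length zero until all gradients have been applied and everyone holds the resulting model. These extra jobs have weight zero. Then give each of the slowest workers a job of length $t$ at its next release, and repeat.

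Start at $w_0=R$. With $F_i=Lw^2/2$ and $t=p_{(M)}$, finite training time requires
$$\gamma Lp_{(M)}<2.\tag{13}$$
With $F_i=\mu w^2/2$ and $t\to0$, the worst-case training time is at least
$$\frac1{2\gamma\mu}\ln\frac{\mu R^2}{2\varepsilon}.\tag{14}$$

For $M<N$, let $\mathcal S$ contain the $\min\{N-M,\lfloor N/2\rfloor\}$ slowest workers. Put $\sigma^2=\frac1N\sum_{i\in\mathcal S}p_i^2\ge\rho^2/2$. Take $F_i=Lw^2/2+b_iw$, with $b_i=\zeta p_i/(\sqrt2\sigma)$ on $\mathcal S$. Assign the negatives of these numbers to $|\mathcal S|$ other workers, and zero to the rest. Both assumptions hold and $F=Lw^2/2$. So after the training time, all global models lie in $[-\xi,\xi]$, where $\xi=\sqrt{2\varepsilon/L}$.

Let all jobs have a small length $\delta$, with the following exceptions. Fix a sufficiently late time $t_0$. For each $i\in\mathcal S$, let its first job starting at or after $t_0-p_i$ end at $t_0$. At least $M$ other workers keep rounds at most $\delta$ apart. Hence these gradients are applied during $[t_0,t_0+\delta]$ with weights $p_i+O(\delta)$, and the other updates in this interval total $O(\delta)$.

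The model cannot move by more than $2\xi$. Letting $\delta\to0$ and using $H\ge4$, we obtain
$$2\xi\ge\frac\gamma N\sum_{i\in\mathcal S}p_i(b_i-L\xi)\ge\gamma\sigma\Big(\frac\zeta{\sqrt2}-L\xi\Big)\ge\frac{\gamma\zeta\rho}4.$$
So $\gamma LH\rho\le12$, which also holds when $M=N$. Together with (13), this gives $\gamma LC\le14$. Substituting into (14) completes the proof. ∎

### C. Discussions

When $\varepsilon\le\mu R^2/(4\kappa)$, the two bounds differ by $O(\sqrt\ell)$. A minimizer $M^*$ of $C(M)$ is then optimal within this factor. It is found by sorting the $p_i$.

*Corollary 2:* $M^*$ is nondecreasing in $H$. Thus more heterogeneous data or a finer accuracy target calls for a larger $M$.

*Proof:* Let $M$ and $M'$ be minimizers for $H<H'$. Adding their optimality inequalities gives $(H'-H)(\rho_{M'}-\rho_M)\le0$. Since $\rho_M$ is strictly decreasing, $M'\ge M$. ∎

This agrees with the trend observed experimentally in [1].

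*Corollary 3:* The gain $\min\{C(1),C(N)\}/C(M^*)$ is at most $1+N^{1/4}$. For $N\ge256$, it is at least $N^{1/4}/2$ on some instance covered by Theorem 4.

*Proof:* Let $M<N$. Since $\rho_1\le p_{(M)}+\rho_M$, we have $C(1)\le(1+H)C(M)$. Also $C(N)\le\sqrt N\rho_M\le\sqrt N\,C(M)/H$. One of these two factors is at most $1+N^{1/4}$.

For the example, let $N-1$ workers have $p_i=1$, and let $p_{(N)}=H=N^{1/4}\le\kappa$. Then $C(N-1)=2$, while $C(1)$ and $C(N)$ are at least $N^{1/4}$. ∎

*Remark 2:* The lower bound concerns rule (6) with constant $\gamma$. It does not cover methods that keep separate gradient buffers for the workers, such as that of [19].

## VI. Conclusion

Waiting for the first $M$ arrivals is enough to carry out arbitrary computation. As a result, the factor-$M$ estimate of the round time is the best computable one, termination of FedSA is undecidable, and participation frequencies may not exist. Weighting gradients by elapsed time avoids prediction, and $M$ can then be chosen by minimizing $p_{(M)}+H\rho_M$. Whether prediction remains hard from a common start, or under timing noise, is open.
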